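\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{invariant}{Invariant}
\newtheorem{definition}{Definition}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\calH{\mathcal{H}}
\def\Hdf{\mathcal{H}^{df}}
\def\err{\mathrm{err}}
\def\DIS{\mathrm{DIS}}
\def\miss{\mathrm{miss}}
\def\one{\mathbf{1}}
\def\Est{\textsc{Estimate}}

\title{Active Learning from Weak and Strong Labelers:\\ Near-Optimal Use of a Difference Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active learning from weak and strong labelers, the learner must find a hypothesis of excess error $\epsilon$ in a class of VC dimension $d$ whose best error is $\nu$. Only strong labels are charged for. A difference class of VC dimension $d'$ contains an unknown set of mass $\alpha$ that covers the places where the labelers differ. Zhang and Chaudhuri (2015) gave an algorithm with leading term $d\nu\alpha/\epsilon^2$ and overhead $\theta d'(1+\nu/\epsilon)$, where $\theta$ is the disagreement coefficient.

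We improve both terms. Up to logarithmic factors, the leading term becomes $d\min(\alpha,\nu)^2/\epsilon^2$ and the overhead becomes $\min\{\theta d',\,\theta d+\sqrt{\theta dd'}\}(1+\nu/\epsilon)$. Our learner is proper, is told none of $\nu,\alpha,\theta$, and is consistent even if the difference class contains no useful set. We also prove lower bounds. For $\alpha\ge6\epsilon$, the results determine the minimax label complexity as a joint function of $d,d',\nu,\alpha,\theta$ and $\epsilon$, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Labels for a learning task often come from two sources: an expert who is costly to consult, and a cheap annotator who is wrong on some kinds of input. The learner is judged against the expert. If the cheap annotator's mistakes have structure, then discovering that structure should reduce the number of questions put to the expert.

Zhang and Chaudhuri~\cite{ZC15} described this structure by a \emph{difference class}, a family of sets one of which contains nearly all the inputs where the labelers differ. Let $\alpha$ be the mass of that set, $\nu$ the best error in the hypothesis class, and $\phi$ the mass of the disagreement region of the good hypotheses. Let $d$ and $d'$ be the VC dimensions of the hypothesis class and the difference class. In an epoch with target excess error $\epsilon$, their algorithm asks the expert for
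\begin{equation}\label{eq:old}
\tilde O\left(\frac{d(\nu+\epsilon)(\alpha+\epsilon)}{\epsilon^2}+\frac{d'\phi}{\epsilon}\right)
\end{equation}
labels. The second term pays for training a difference classifier, and the first for the labels inside the set it marks. They gave no lower bound.

Neither term of~\eqref{eq:old} is optimal in general. The marked set need not be labeled in full, since a subsample suffices to estimate a correction to the weak labels. The difference classifier also need not be trained until its false negative mass is of order $\epsilon$. If it only guides importance sampling, its mistakes add variance but no bias. We train it online, jointly with a second learner that tracks the hypotheses whose estimates are least precise. Under the resulting sampling rule, $B$ labels leave a training contribution to the variance of order $d'\nu\phi/B^2$. The necessary budget therefore grows with the \emph{square root} of $d'$.

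We obtain the leading term $d\min(\alpha,\nu)^2/\epsilon^2$, which gains a factor $\max(\nu/\alpha,\alpha/\nu)$ over~\eqref{eq:old}. For $d'\ge d$, the overhead falls to $(d\phi+\sqrt{dd'\nu\phi})/\epsilon$. Theorem~\ref{thm:upper} gives the full bound, which also allows the best difference classifier to have any false negative mass. Theorem~\ref{thm:lower} shows that each of its terms is needed.

\paragraph{Related Work.}
The closest work is~\cite{ZC15}, from which we take the model, the localization to a disagreement region, and the cost-sensitive training step that we use for small $d'$. Chen et al.~\cite{C22} dispense with the difference class in a streaming setting. They use a doubly robust estimator, which we also adopt. Their savings are governed by the largest conditional error of the weak labeler in the disagreement region, and they assume a bound on the ratio of its largest to its smallest conditional error. That analysis gives no savings for a labeler that is always wrong on a small part of the region.

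With a single labeler, $\Omega(d\nu^2/\epsilon^2)$ queries are necessary~\cite{K06,BDL09}. Hanneke~\cite{H25} attained this leading term, with no disagreement coefficient and no logarithm of $1/\epsilon$, by a learner whose output may lie outside the class. His idea of spending extra labels where comparisons between hypotheses have high variance is related to one part of our sampling rule. Our leading term is smaller by $(\alpha/\nu)^2$, up to logarithms, when $\alpha<\nu$. We do not claim to improve his lower-order term for improper learning.

We use importance weighting as in~\cite{BDL09}. Query probabilities built from mixtures of disagreement indicators appear in Active Cover~\cite{HAHLS15}. Our two online learners use standard exponential weights~\cite{LW94,FS97}. A square-root tradeoff between exploration and missed positives is also familiar from apple tasting~\cite{HLL00}. The new ingredients here are the joint sampling rule, its variance analysis, and the matching lower bounds.

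\section{Preliminaries}

\paragraph{The Model.}
We work in the model of~\cite{ZC15}. The learner can sample unlabeled examples from a distribution $U$. On an example $x$ it can request a label $y_O\in\{\pm1\}$ from the oracle $O$, or a label $y_W\in\{\pm1\}$ from the weak labeler $W$. Probabilities $\P$ over $(x,y_O,y_W)$ refer to the law $\P_U(x)\P_O(y_O|x)\P_W(y_W|x)$. The learner knows a hypothesis class $\calH$ and a nonempty difference class $\Hdf$, of VC dimensions at most $d\ge1$ and $d'\ge1$. We identify a difference classifier with the set on which it predicts a difference, and make the usual measurability assumptions.

Write $\err(h)=\P(h(x)\ne y_O)$ and let $h^*$ minimize this over $\calH$. Throughout, $\nu$ is any upper bound on $\err(h^*)$; in the upper bounds one may take $\nu=\err(h^*)$. Given $\epsilon,\delta\in(0,1/2)$, the learner must return, with probability at least $1-\delta$, some $\hat h\in\calH$ with $\err(\hat h)\le\err(h^*)+\epsilon$. Its label complexity is the number of queries to $O$.

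\paragraph{More Definitions and Notation.}
For $V\subseteq\calH$, let $\DIS(V)$ be the set of inputs on which $V$ is not unanimous. Let $\mathrm B(h,r)=\{h'\in\calH:\P(h'(x)\ne h(x))\le r\}$ and $\Delta(r)=\DIS(\mathrm B(h^*,r))$. We let $\theta\ge1$ be an upper bound on the disagreement coefficient at scale $2\nu+\epsilon$, and define $\phi$ from it:
\begin{equation}\label{eq:theta}
\sup_{h\in\calH}\ \sup_{r\ge2\nu+\epsilon}\frac{U(\DIS(\mathrm B(h,r)))}{r}\le\theta,
\qquad \phi=(2\nu+\epsilon)\,\theta .
\end{equation}
There are $k_0=\lceil\log_2(1/\epsilon)\rceil$ epochs, with
\[
\epsilon_k=2^{-k},\qquad r_k=2\nu+\epsilon_{k-1},\qquad \phi_k=U(\Delta(r_k)).
\]
The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(1/\epsilon)$ and $\log(1/\delta)$.

\section{Algorithm}

The algorithm draws a large unlabeled pool and eliminates hypotheses in epochs. Let $P$ be the uniform distribution on the pool indices $[N]$. Write $y(i)$ for the oracle label of $x_i$, which is stored once queried, and $y_W(i)$ for its weak label. We regard hypotheses as functions on $[N]$ and difference classifiers as subsets of $[N]$. For two hypotheses $h,\bar h$ and $g_h=(\bar h-h)/2$, the errors on the pool satisfy
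\begin{equation}\label{eq:diff}
\err_P(h)-\err_P(\bar h)=\E_P[g_hy].
\end{equation}
Each epoch estimates these quantities for all surviving $h$.

\paragraph{Key Idea 1: Two Online Learners Choose the Queries.}
Given known reference labels $w$, we compute $\E_P[gw]$ exactly and estimate $\E_P[g(y-w)]$ by importance sampling. The budget has three equal parts. The first is spread uniformly over the disagreement region. The second follows exponential weights on the functions $g$, favoring those with a large observed second moment. The third follows exponential weights on the difference classifiers, favoring those that cover the observed differences. The first two parts together make the loss of the difference learner small in every round; see~\eqref{eq:amgm}. This is the source of the square root.

\paragraph{Key Idea 2: Estimates That Certify Their Accuracy.}
The observed second moments give a confidence bound that is valid for any reference labels and any difference class. We can therefore try several configurations under a doubling budget, and stop when one of them certifies the required accuracy.

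\paragraph{Main Algorithm.}
Algorithm~\ref{alg:main} uses the following parameters, where $C$ is a sufficiently large universal constant:
\[
\zeta=\frac{\epsilon_{k_0}}{512},\qquad
N=\left\lceil\frac{C(d+\ln(k_0/\delta))}{\zeta^2}\right\rceil,\qquad
T=k_0(k_0+8)\lceil\log_2N\rceil .
\]
It forms smallest $\zeta$-covers $V_0\subseteq\calH$ and $\mathcal F\subseteq\Hdf$ in the disagreement pseudometric of $P$, and sets
\[
\kappa=\ln\frac{15T|V_0|}{\delta},\qquad \kappa'=\ln\frac{3k_0(|\mathcal F|+1)}{\delta}.
\]

\begin{algorithm}[H]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $x_1,\dots,x_N$ from $U$, query $W$ on all of them, and form $V_0$ and $\mathcal F$.
\For{$k=1,\dots,k_0$}
\State Let $\tau=\epsilon_k/16$ and $R=\{i:x_i\in\DIS(V_{k-1})\}$.
\State Pick any $\bar h\in V_{k-1}$ and let $G=(g_h)_{h\in V_{k-1}}$, where $g_h=(\bar h-h)/2$.
\State If $P(R)\le\tau$, set $\hat e(h)=0$ for all $h$. Otherwise get estimates $\hat e(h)$ from Algorithm~\ref{alg:search}.
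\State $V_k\gets\{h\in V_{k-1}:\hat e(h)\le\min_{h'\in V_{k-1}}\hat e(h')+\epsilon_k/4\}$.
\EndFor
\State \Return any $\hat h\in V_{k_0}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Adaptive Estimation.}
Algorithm~\ref{alg:est} implements both key ideas. Its inputs are a family $G$ of at most $|V_0|$ functions $[N]\to\{-1,0,1\}$ vanishing outside a set $R$, reference labels $w:[N]\to\{\pm1\}$, a nonempty finite family $F$ of sets, and a budget $B$. It uses the current value of $\tau$.

\begin{algorithm}[H]
\caption{$\Est(G,R,w,F,B)$}\label{alg:est}
\begin{algorithmic}[1]
\State $p\gets\max\{\tau,P(R)\}$, \ $\rho\gets\max\{\tau,\max_{g\in G}P(g\ne0)\}$, \ $a\gets\max\{\tau,\max_{f\in F}P(f\cap R)\}$.
\State If $B<8\kappa p/\tau$, \textbf{reject} and stop.
\State $n\gets\lceil3B/\tau\rceil$, \ $M\gets p\rho/B^2$, \ $S_0\equiv0$ on $G$, \ $L_0\equiv0$ on $F$.
\For{$t=1,\dots,n$}
\State Form distributions $\pi_t(g)\propto\exp(B^2S_{t-1}(g)/p^2)$ and $\omega_t(f)\propto\exp(-L_{t-1}(f)/M)$.
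\State Let $\lambda_t(i)=\sum_g\pi_t(g)|g(i)|$, \ $\mu_t(i)=\sum_f\omega_t(f)\one[i\in f]$, and
\[
s_t(i)=B\left(\frac1p+\frac{\lambda_t(i)}{\rho}+\frac{\mu_t(i)}{a}\right).
\]
\State Draw $i_t\sim P$. If $i_t\in R$, query $y(i_t)$ with probability $s_t(i_t)/n$.
\State $\xi_t\gets(y(i_t)-w(i_t))/(2s_t(i_t))$ if a query was made, and $\xi_t\gets0$ otherwise.
\State $\ell_t\gets\lambda_t(i_t)\xi_t^2$.
\State $S_t(g)\gets S_{t-1}(g)+|g(i_t)|\xi_t^2$ and $L_t(f)\gets L_{t-1}(f)+\ell_t\one[i_t\notin f]$, for all $g,f$.
\EndFor
\State If $\max_gS_n(g)>\tau^2/(16\kappa)$, \textbf{reject}.
\State Otherwise \textbf{accept}, and output $\E_P[gw]+2\sum_tg(i_t)\xi_t$ for each $g\in G$.
\end{algorithmic}
\end{algorithm}

\paragraph{Training a Difference Classifier in Advance.}
When $d'$ is small, it can be cheaper to train a difference classifier first and trust $W$ outside it, as in~\cite{ZC15}. The \emph{training step} draws
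\[
n_0=\lceil24\kappa'P(R)/\tau\rceil
\]
indices independently and uniformly from $R$, and queries their labels. Call $f\in\mathcal F$ \emph{feasible} if at most $n_0\tau/(4P(R))$ of the draws have $i\notin f$ and $y(i)\ne y_W(i)$. The step returns a feasible $\hat f$ that minimizes $P(f\cap R)$, or $\hat f=R$ if none is feasible.

\begin{algorithm}[H]
\caption{Budget search in epoch $k$}\label{alg:search}
For $B=1,2,4,\dots$ do the following. If $B\ge N$, query the whole pool and return the exact values~\eqref{eq:diff}. Otherwise make the calls below, and return the output of the first one that accepts.
\begin{enumerate}
\item[(a)] $\Est(G,R,\bar h,\{\emptyset\},B)$.
\item[(b)] $\Est(G,R,y_W,\{\emptyset\},B)$.
\item[(c)] $\Est(G,R,y_W,F_j,B)$ for $j=0,\dots,k+4$, where $F_j=\{\emptyset\}\cup\{f\in\mathcal F:P(f\cap R)\le2^j\tau\}$.
\item[(d)] Only if $B\ge n_0$: run the training step unless it was already run in this epoch. Then call $\Est((g_h\one_{\hat f})_h,\,R\cap\hat f,\,\bar h,\{\emptyset\},B)$, and add $\E_P[g_hy_W\one_{R\setminus\hat f}]$ to its output for $h$.
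\end{enumerate}
\end{algorithm}

\section{Performance Guarantees}

\paragraph{Quality of the Difference Class.}
We measure a difference classifier by the mass it marks and by the mass of the differences it misses.

\begin{definition}
A pair $(\alpha,\eta)$ is \emph{attainable at radius $r$} if some $f\in\Hdf$, called a witness, satisfies
\[
U(f\cap\Delta(r))\le\alpha,\qquad \P(x\in\Delta(r)\setminus f,\ y_O\ne y_W)\le\eta .
\]
\end{definition}

Assumption~1 of~\cite{ZC15} says that $(\alpha(r,\eta),\eta)$ is attainable at radius $r$ for all $r,\eta>0$. We use it only to compare bounds.

\paragraph{Consistency.}
Correctness requires nothing of $W$, or of how well $\Hdf$ describes it.

\begin{theorem}[Consistency]\label{thm:cons}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\hat h\in\calH$ with $\err(\hat h)\le\err(h^*)+\epsilon$.
\end{theorem}

\paragraph{Label Complexity.}
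With $\bar\alpha=\min(\alpha,\nu)$ and $\bar\eta=\min(\eta,\nu)$, define
\begin{align*}
\Lambda_1(\epsilon,\phi,\alpha,\eta)&=\frac{d(\bar\alpha^2+\nu\bar\eta)}{\epsilon^2}+\frac{d\phi}{\epsilon}
+\min\left\{\frac{\sqrt{dd'\nu\phi}}{\epsilon},\ \frac{d\nu\bar\alpha}{\epsilon^2}\right\},\\
\Lambda_2(\epsilon,\phi,\alpha)&=\frac{d\bar\alpha^2}{\epsilon^2}+\frac{d(\alpha+\epsilon)}{\epsilon}+\frac{d'\phi}{\epsilon}.
\end{align*}

\begin{theorem}[Label Complexity]\label{thm:upper}
Each of the following holds for Algorithm~\ref{alg:main} with probability at least $1-\delta$.
\begin{enumerate}
\item Fix, for each $k$, a pair $(\alpha_k,\eta_k)$ attainable at radius $r_k$. The number $m_k$ of queries to $O$ in epoch $k$ satisfies
\begin{align*}
m_k&\lesssim k\ln\tfrac1{\epsilon\delta}\cdot\Lambda_1(\epsilon_k,\phi_k,\alpha_k,\eta_k)&&\text{for every }k,\\
m_k&\lesssim k\ln\tfrac1{\epsilon\delta}\cdot\Lambda_2(\epsilon_k,\phi_k,\alpha_k)&&\text{for every $k$ with }\eta_k\le\epsilon_k/256.
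\end{align*}
\item Under Assumption~1 of~\cite{ZC15}, let $\alpha_r=\alpha(2\nu+r,r/1024)$. The total number of queries to $O$ is
\[
\tilde O\left(d\,\sup_{r\ge\epsilon}\left[\frac{\min(\alpha_r,\nu)^2}{r^2}+\frac{\alpha_r}{r}+1\right]
+\min\left\{\theta d',\ \theta d+\sqrt{\theta dd'}\right\}\left(\frac\nu\epsilon+1\right)\right).
\]
\item If $(\alpha,\eta)$ is attainable at every radius, the total is $\tilde O(\Lambda_1(\epsilon,\phi,\alpha,\eta))$. If moreover $\eta\le\epsilon/512$, it is also $\tilde O(\Lambda_2(\epsilon,\phi,\alpha))$.
\end{enumerate}
\end{theorem}

\paragraph{Optimality.}
Fix $d,d',\nu,\theta,\alpha,\eta,\epsilon$. Call a problem $(\calH,\Hdf,U,O,W)$ \emph{admissible} if the VC dimensions are at most $d$ and $d'$, $\err(h^*)\le\nu$, \eqref{eq:theta} holds, and $(\alpha,\eta)$ is attainable at every radius. Let $\mathcal M$ be the least $B$ for which some learner, on every admissible problem, with probability at least $7/8$, makes at most $B$ queries to $O$ and returns $\hat h\in\calH$ of excess error at most $\epsilon$. Here $\Lambda_1$ and $\Lambda_2$ are evaluated as in part~3.

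\begin{theorem}[Lower Bound]\label{thm:lower}
Let $6\epsilon\le\alpha\le\phi\le1$. If $d'\ge d$ or $\eta\ge3\epsilon$, then $\mathcal M\gtrsim\Lambda_1$. If $d'\le d$, then $\mathcal M\gtrsim\Lambda_2$. These bounds hold even when both labelers are deterministic, the learner knows $U$, $W$ and all the parameters, and it may query any point.
\end{theorem}

Together with part~3 of Theorem~\ref{thm:upper}, this gives the minimax rate.

\begin{corollary}\label{cor:minimax}
For $6\epsilon\le\alpha\le\phi\le1$,
\[
\mathcal M=\begin{cases}
\tilde\Theta(\Lambda_1)&\text{if }d'\ge d\text{ or }\eta\ge3\epsilon,\\
\tilde\Theta(\Lambda_2)&\text{if }d'\le d\text{ and }\eta\le\epsilon/512.
\end{cases}
\]
\end{corollary}

\subsection{Discussion}

The per-epoch bound in Theorem~2 of~\cite{ZC15} is~\eqref{eq:old} at $(\epsilon_k,\phi_k,\alpha_k)$, with $\eta_k=\epsilon_k/512$. Since $\bar\alpha^2+(\alpha+\epsilon)\epsilon\le(\nu+\epsilon)(\alpha+\epsilon)$, our bound $\Lambda_2$ is never worse, apart from logarithms.

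The gain can be polynomial in both terms at once. Let $d,\theta$ and $\nu>0$ be constants, and take $\alpha=\epsilon^{1/3}$, $d'=\lceil\epsilon^{-2/3}\rceil$ and $\eta=0$. Learning from $O$ alone takes order $\epsilon^{-2}$ labels in the worst case. Each term of~\eqref{eq:old} has order $\epsilon^{-5/3}$. The minimax rate is $\tilde\Theta(\epsilon^{-4/3})$. The difference class is essential to this rate. A learner who is promised only that the labelers differ with probability at most $\epsilon^{1/3}$ needs $\Omega(\epsilon^{-5/3})$ labels, by choice~(iv) in Appendix~\ref{app:params}.

\paragraph{Case Study: Linear Classification under the Uniform Distribution.}
The example of~\cite{ZC15} takes homogeneous halfspaces on the uniform unit ball, with their symmetric differences as $\Hdf$. Some member of $\Hdf$ of mass at most $g$ has no false negatives. As noted there, $\theta=O(\sqrt d)$ and $d'=O(d)$. Part~3 of Theorem~\ref{thm:upper}, with $\nu\le\phi$, gives the label complexity
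\[
\tilde O\left(\frac{d\min(g,\nu)^2}{\epsilon^2}+d^{3/2}\left(1+\frac\nu\epsilon\right)\right).
\]
Corollary~1 of~\cite{ZC15} has leading term $d\nu\max(g,\nu)/\epsilon^2$, and summing their per-epoch bounds gives $d\nu g/\epsilon^2$.

\paragraph{Weak Labelers with Both Bias and Noise.}
Zhang and Chaudhuri asked how to handle these two defects together. Suppose $(\alpha_k,\eta_k)$ is attainable at radius $r_k$, and the weak labels are then flipped independently with probability $\sigma$. The same witness attains $(\alpha_k,\eta_k+\sigma\phi_k)$. So $\Lambda_1$ grows by at most $\sigma d\nu\phi_k/\epsilon_k^2$ in epoch $k$. This has the form of the noise term in~\cite{C22}, while the bias still enters the leading term only through $\min(\alpha_k,\nu)^2$.

\paragraph{Conclusion.}
The optimal leading term is quadratic in the mass marked by the difference classifier, and a large difference class costs only the square root of its dimension. Some questions remain. Our algorithm enumerates covers, so it can take time exponential in $d$ and $d'$, whereas~\cite{ZC15} uses constrained empirical risk minimization. We have not optimized the logarithms. Corollary~\ref{cor:minimax} omits the window $\epsilon/512<\eta<3\epsilon$ when $d'<d$. Finally, the lower bounds are worst-case over classes, and they use the model's requirement that $\hat h\in\calH$.

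\appendix

\section{Notation and Basic Facts}

\subsection{Covers and Concentration}

\begin{fact}[\cite{Ha95,T94}]\label{fact:vc}
Let a class have VC dimension at most $d$, and let $0<\zeta<1$. Under any distribution, the class contains a $\zeta$-cover of itself of size at most $e(d+1)(2e/\zeta)^d$. Also, $O((d+\ln(1/\delta))/\zeta^2)$ independent labeled examples suffice for all its empirical errors to be within $\zeta$ of the true errors, with probability at least $1-\delta$.
\end{fact}

In particular,
\begin{equation}\label{eq:kappa}
\kappa\lesssim d\ln\frac1{\epsilon\delta},\qquad \kappa'\lesssim d'\ln\frac1{\epsilon\delta}.
\end{equation}
We write $\E_t$ for expectation conditional on everything before round $t$.

\begin{fact}\label{fact:mart}
If $X_1,\dots,X_n\in[0,M]$ are adapted and $\E_tX_t\le b/n$ for all $t$, then $\sum_tX_t\le2b+M\kappa$ with probability at least $1-e^{-\kappa}$.
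\end{fact}
\begin{proof}
Since $e^x\le1+2x$ on $[0,1]$, we have $\E\exp(\sum_tX_t/M)\le e^{2b/M}$. Apply Markov's inequality.
\end{proof}

\subsection{The Pool Event}

For the analysis, all oracle labels of the pool are drawn in advance. Fix witnesses $f_k$ for the pairs $(\alpha_k,\eta_k)$. For Theorem~\ref{thm:cons} we may use the pair $(1,1)$, which is always attainable. Let $E_0$ be the event that $|\err_P(h)-\err(h)|\le\zeta$ for all $h\in\calH$ and that, for all $k\le k_0$,
\begin{equation}\label{eq:pool}
\begin{gathered}
P(\Delta(r_k))\le\phi_k+\zeta,\qquad P(f_k\cap\Delta(r_k))\le\alpha_k+\zeta,\\
P\big((\Delta(r_k)\setminus f_k)\cap\{y\ne y_W\}\big)\le\eta_k+\zeta.
\end{gathered}
\end{equation}
By Fact~\ref{fact:vc}, and by Hoeffding's inequality for these $3k_0$ fixed sets, $E_0$ has probability at least $1-\delta/3$ when $C$ is large enough.

\section{Proof Outline and Main Lemmas}

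Let $h_0$ minimize $\err_P$ over $V_0$. We maintain the following invariant.

\begin{invariant}\label{inv}
After epoch $k$, we have $h_0\in V_k$, and $\err(h)\le\err(h^*)+\epsilon_k$ for every $h\in V_k$.
\end{invariant}

Lemma~\ref{lem:sound} shows that accepted estimates are accurate, and Lemma~\ref{lem:complete} gives a budget at which they are accepted. Lemma~\ref{lem:train} treats the training step. These three lemmas hold conditionally on the labeled pool and on everything before the call or step in question.

\subsection{Adaptive Estimation}

Consider a call to $\Est$ with $B\ge8\kappa p/\tau$; other calls reject without querying. We have $\tau\le\rho\le p$ and $a\ge\tau$. Hence $s_t\le3B/\tau\le n$, so the query probabilities are valid. Put $z=(y-w)/2\in\{-1,0,1\}$. Then $|\xi_t|\le p/B$, and for $i\in R$,
\begin{equation}\label{eq:moments}
\E_t[\xi_t\mid i_t=i]=\frac{z(i)}n,\qquad \E_t[\xi_t^2\mid i_t=i]=\frac{|z(i)|}{n\,s_t(i)}.
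\end{equation}

\begin{lemma}[Accuracy and Cost]\label{lem:sound}
With probability at least $1-(2|G|+1)e^{-\kappa}$, the call makes at most $7B$ queries and, if it accepts, its output for every $g\in G$ is within $\tau$ of $\E_P[gy]$.
\end{lemma}

\begin{proof}
We have $P(R)\le p$, $\E_P\lambda_t\le\rho$ and $\E_P[\one_R\mu_t]\le a$. So each round makes a query with conditional probability at most $3B/n$. By Fact~\ref{fact:mart}, there are at most $6B+\kappa\le7B$ queries, except with probability $e^{-\kappa}$.

Fix $g$ and $\gamma\in\{\pm4\kappa/\tau\}$. Then $|\gamma\xi_t|\le1/2$. We use the inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$, as in~\cite{CMS07}. Since $g^2=|g|$ and $g$ vanishes outside $R$, \eqref{eq:moments} gives
\[
\E_t\exp\big(\gamma g(i_t)\xi_t-\gamma^2|g(i_t)|\xi_t^2\big)\le1+\frac{\gamma\E_P[gz]}n\le\exp\frac{\gamma\E_P[gz]}n .
\]
Iterating and applying Markov's inequality, except with probability $e^{-\kappa}$,
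\[
\gamma\Big(\sum_tg(i_t)\xi_t-\E_P[gz]\Big)\le\gamma^2S_n(g)+\kappa .
\]
Take a union bound over $g$ and the two signs. If the call accepts, then
\[
\Big|\sum_tg(i_t)\xi_t-\E_P[gz]\Big|\le\frac{4\kappa}{\tau}\cdot\frac{\tau^2}{16\kappa}+\frac\tau4=\frac\tau2 .
\]
The claim follows because $\E_P[gy]=\E_P[gw]+2\E_P[gz]$.
\end{proof}

\begin{lemma}[Sufficient Budget]\label{lem:complete}
Let $\beta=\min_{f\in F}P((R\setminus f)\cap\{y\ne w\})$ and
\begin{equation}\label{eq:budget}
B^*=400\left(\frac{\kappa(a^2+\rho\beta)}{\tau^2}+\frac{\kappa p+\sqrt{\kappa p\rho\ln|F|}}{\tau}\right).
\end{equation}
If $B\ge B^*$, the call accepts with probability at least $1-2e^{-\kappa}$.
\end{lemma}

\begin{proof}
Note that $B^*\ge8\kappa p/\tau$. Let $f^*$ attain $\beta$. The arithmetic--geometric mean inequality, applied to the first two terms of $s_t$, gives $s_t(i)^2\ge4B^2\lambda_t(i)/(p\rho)$. Therefore
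\begin{equation}\label{eq:amgm}
0\le\ell_t\le\frac{\lambda_t(i_t)}{s_t(i_t)^2}\le\frac{p\rho}{B^2}=M .
\end{equation}

\emph{The weights on $G$.} Let $\Psi_t=\sum_g\exp(B^2S_t(g)/p^2)$. Each exponent grows by at most $1$ in a round. Since $e^x\le1+2x$ on $[0,1]$,
\[
\frac{\Psi_t}{\Psi_{t-1}}\le1+\frac{2B^2}{p^2}\sum_g\pi_t(g)|g(i_t)|\xi_t^2=1+\frac{2B^2}{p^2}\ell_t .
\]
As $\ln\Psi_0=\ln|G|\le\kappa$, we obtain
\begin{equation}\label{eq:hedgeG}
\max_gS_n(g)\le\frac{\kappa p^2}{B^2}+2\sum_t\ell_t .
\end{equation}

\emph{The weights on $F$.} Let $\Omega_t=\sum_f\exp(-L_t(f)/M)$. By~\eqref{eq:amgm} and $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\frac{\Omega_t}{\Omega_{t-1}}\le1-\frac{\ell_t(1-\mu_t(i_t))}{2M}.
\]
Since $\Omega_0=|F|$ and $\Omega_n\ge\exp(-L_n(f^*)/M)$, it follows that
\[
\sum_t\ell_t(1-\mu_t(i_t))\le2L_n(f^*)+2M\ln|F| .
\]
Let $Z=\sum_t\ell_t\mu_t(i_t)\one[i_t\in f^*]$. Then $\sum_t\ell_t\mu_t(i_t)\le L_n(f^*)+Z$, so
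\begin{equation}\label{eq:hedgeF}
\sum_t\ell_t\le3L_n(f^*)+Z+2M\ln|F| .
\end{equation}

\emph{The two remaining sums.} By the definition of $s_t$, we have $\lambda_t/s_t\le\rho/B$ and $\mu_t/s_t\le a/B$. Using~\eqref{eq:moments}, $\lambda_t\le1$ and $P(f^*\cap R)\le a$, we get
\[
\E_t\big[\ell_t\one[i_t\notin f^*]\big]\le\frac{\rho\beta}{nB},\qquad
\E_t\big[\ell_t\mu_t(i_t)\one[i_t\in f^*]\big]\le\frac{a^2}{nB}.
\]
Both summands lie in $[0,M]$. By Fact~\ref{fact:mart}, except with probability $2e^{-\kappa}$,
\[
L_n(f^*)\le\frac{2\rho\beta}B+M\kappa,\qquad Z\le\frac{2a^2}B+M\kappa .
\]
Substitute these in~\eqref{eq:hedgeF} and~\eqref{eq:hedgeG}, and use $\rho\le p$ and $B\ge B^*$:
\[
\max_gS_n(g)\le\frac{4a^2+12\rho\beta}{B}+\frac{9\kappa p^2+4p\rho\ln|F|}{B^2}
\le\left(\frac{12}{400}+\frac{13}{400^2}\right)\frac{\tau^2}{\kappa}<\frac{\tau^2}{16\kappa}.\qedhere
\]
\end{proof}

\subsection{Training the Difference Classifier}

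For the region $R$ of an epoch, write $\miss(f)=P((R\setminus f)\cap\{y\ne y_W\})$.

\begin{lemma}\label{lem:train}
With probability at least $1-\delta/(3k_0)$, the training step returns $\hat f$ such that $\miss(\hat f)\le\tau/2$, and $P(\hat f\cap R)\le P(f\cap R)$ for every $f\in\mathcal F$ with $\miss(f)\le\tau/8$.
\end{lemma}

\begin{proof}
Put $b=n_0\tau/(2P(R))\ge12\kappa'$. The count for $f$ is binomial with mean $n_0\miss(f)/P(R)$, and $f$ is feasible when the count is at most $b/2$. We apply multiplicative Chernoff bounds. If $\miss(f)>\tau/2$, the mean exceeds $b$, and $f$ is feasible with probability at most $e^{-b/8}$. If $\miss(f)\le\tau/8$, the mean is at most $b/4$, and $f$ is infeasible with probability at most $e^{-b/12}$. The union of these events has probability at most $|\mathcal F|e^{-\kappa'}\le\delta/(3k_0)$. Outside it, both claims follow from the choice of $\hat f$ and from $\miss(R)=0$.
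\end{proof}

\subsection{Putting It Together}

There are at most $T$ calls to $\Est$ and at most $k_0$ training steps. Let $E$ be the event that $E_0$ holds and that the conclusions of Lemmas~\ref{lem:sound}--\ref{lem:train} hold whenever they apply. It fails with probability at most
\[
\delta/3+T\cdot\frac{\delta}{3T}+k_0\cdot\frac{\delta}{3k_0}=\delta,
\]
since $(2|G|+3)e^{-\kappa}\le5|V_0|e^{-\kappa}=\delta/(3T)$. We work on $E$ from now on.

\begin{proof}[Proof of Invariant~\ref{inv} and Theorem~\ref{thm:cons}]
We first check that in every epoch
\begin{equation}\label{eq:acc}
|\hat e(h)-\E_P[g_hy]|\le2\tau=\epsilon_k/8\qquad\text{for all }h\in V_{k-1}.
\end{equation}
This is clear if $P(R)\le\tau$ or if the whole pool is queried. For calls (a)--(c) it follows from Lemma~\ref{lem:sound}. For call (d), the error on $\hat f$ is at most $\tau$ by that lemma. The error outside $\hat f$ is at most $2\miss(\hat f)\le\tau$ by Lemma~\ref{lem:train}.

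The invariant is trivial for $k=0$. Assume it for $k-1$. By~\eqref{eq:diff}, \eqref{eq:acc} and the choice of $h_0$, every $h\in V_{k-1}$ has $\hat e(h_0)\le\hat e(h)+\epsilon_k/4$. So $h_0\in V_k$. Also, every $h\in V_k$ has $\hat e(h)\le\hat e(h_0)+\epsilon_k/4$, and hence $\err_P(h)\le\err_P(h_0)+\epsilon_k/2$. Since $V_0$ is a cover, $\err_P(h_0)\le\err_P(h^*)+\zeta$. On $E_0$ this yields
\[
\err(h)\le\err(h^*)+\epsilon_k/2+3\zeta\le\err(h^*)+\epsilon_k .
\]
The theorem is the case $k=k_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Part 1.} Fix an epoch $k$. We may assume $P(R)>\tau$, since otherwise $m_k=0$. The invariant and the triangle inequality give $V_{k-1}\subseteq\mathrm B(h^*,r_k)$, so $R\subseteq\Delta(r_k)$. From~\eqref{eq:pool} and $\zeta\le\tau/32$ we get
\[
\tau<P(R)\le2\phi_k,\qquad\text{and in particular }\epsilon_k\lesssim\phi_k .
\]
Every $h\in V_{k-1}$ has $\err_P(h)\le\nu+3\epsilon_k$. Thus every call has $\rho\le\min\{p,2\nu+6\epsilon_k\}$. Choose $f'\in\mathcal F$ within $\zeta$ of $f_k$. By~\eqref{eq:pool},
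\begin{equation}\label{eq:witness}
P(f'\cap R)\le\alpha_k+2\zeta,\qquad \miss(f')\le\eta_k+2\zeta .
\end{equation}

Suppose some call is made and accepted whenever it is reached with $B\ge B_1$, where $B_1\ge1$. Then the search ends at a budget below $2B_1$, and the budgets used sum to at most $4B_1$. Each budget has at most $k+8$ calls, each costing at most $7B$. Training and querying the whole pool happen at most once each, and each costs at most the current budget. Hence $m_k\lesssim kB_1$. It remains to evaluate~\eqref{eq:budget}.

\emph{Call (a).} Here $a=\tau$, $|F|=1$ and $\beta\le\err_P(\bar h)\le\nu+3\epsilon_k$. So
\[
B^*\lesssim\frac{\kappa\nu^2}{\epsilon_k^2}+\frac{\kappa\phi_k}{\epsilon_k}.
\]
If $\nu\le\max(\alpha_k,\eta_k,\epsilon_k)$, then $\nu^2\le\bar\alpha_k^2+\nu\bar\eta_k+\epsilon_k^2$, and the $\Lambda_1$ bound follows from~\eqref{eq:kappa}. For the analysis of calls (b) and (c), assume instead that $\nu>\max(\alpha_k,\eta_k,\epsilon_k)$. Then $\bar\alpha_k=\alpha_k$, $\bar\eta_k=\eta_k$ and $\rho\le8\nu$.

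\emph{Call (b).} Here $a=\tau$ and $|F|=1$, and $\beta\le\alpha_k+\eta_k+4\zeta$ by~\eqref{eq:witness}. Using $\rho\zeta\le p\tau$,
\[
B^*\lesssim\frac{\kappa\nu(\alpha_k+\eta_k)}{\epsilon_k^2}+\frac{\kappa\phi_k}{\epsilon_k}.
\]

\emph{Call (c).} Take the least $j$ with $f'\in F_j$, which exists because $2^{k+4}\tau=1$. Then $a\le2^j\tau\lesssim\alpha_k+\epsilon_k$, $\beta\le\eta_k+2\zeta$ and $\ln|F_j|\le\kappa'$. So
\[
B^*\lesssim\frac{\kappa(\alpha_k^2+\nu\eta_k)}{\epsilon_k^2}+\frac{\kappa\phi_k+\sqrt{\kappa\kappa'\nu\phi_k}}{\epsilon_k}.
\]
The smaller of the last two bounds, with~\eqref{eq:kappa}, completes the proof of the $\Lambda_1$ bound.

\emph{Call (d).} Now let $\nu$ be arbitrary, and suppose $\eta_k\le\epsilon_k/256=\tau/16$. Then $\miss(f')\le\tau/8$, so Lemma~\ref{lem:train} gives $P(\hat f\cap R)\le\alpha_k+2\zeta$. Thus this call has $p\le\alpha_k+\tau$, $a=\tau$ and $|F|=1$. Both $\rho$ and $\beta$ are at most $p$. Both are also at most $2\nu+6\epsilon_k$, because the reference labels are $\bar h$. Therefore
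\[
\max(B^*,n_0)\lesssim\frac{\kappa\bar\alpha_k^2}{\epsilon_k^2}+\frac{\kappa(\alpha_k+\epsilon_k)}{\epsilon_k}+\frac{\kappa'\phi_k}{\epsilon_k},
\]
which proves the $\Lambda_2$ bound.

\emph{Parts 2 and 3.} For $1\le k\le k_0$ we have $\epsilon_k>\epsilon/2$ and $r_k>2\nu+\epsilon$. By~\eqref{eq:theta},
\begin{equation}\label{eq:mono}
\frac{\phi_k}{\epsilon_k}\le\theta\left(\frac{2\nu}{\epsilon_k}+2\right)\le\frac{2\phi}{\epsilon},\qquad
\frac{\sqrt{\nu\phi_k}}{\epsilon_k}\le\frac{2\sqrt{\nu\phi}}{\epsilon}\le2\sqrt\theta\left(\frac{2\nu}\epsilon+1\right).
\end{equation}
For part 2, use in epoch $k$ the pair $(\alpha(2\nu+r,r/1024),\,r/1024)$ with $r=\epsilon_{k-1}$. Both bounds of part 1 apply, and $d\nu\bar\eta_k/\epsilon_k^2\le\theta d\nu/\epsilon$. By~\eqref{eq:mono}, summing the $\Lambda_2$ bounds gives the first entry of the minimum, and summing the $\Lambda_1$ bounds gives the second.

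For part 3, use $(\alpha,\eta)$ in every epoch. By~\eqref{eq:mono}, each per-epoch value of $\Lambda_1$ or $\Lambda_2$ is at most four times its value at $(\epsilon,\phi)$. If $\eta\le\epsilon/512$, then $\eta\le\epsilon_k/256$ for all $k$. Sum over the epochs.
\end{proof}

\section{Proof of the Lower Bound}

\subsection{A Family of Hard Problems}

Take integers $m,u,v\ge1$ and $K\ge2$ such that $3\epsilon Ku\le1$, and such that either $u=v=1$ or $u\ge2v$. The domain has $m$ \emph{groups}. Each group consists of $K$ \emph{blocks}, and each block of $L=uv$ points of mass $3\epsilon/(mv)$. Let $X_0$ be the union of the blocks. One further point carries the remaining mass.

A hypothesis selects one block in each group, labels the selected blocks $+1$, and labels everything else $-1$. No two points of one group can be shattered, so the VC dimension is at most $m$. The weak labeler always answers $-1$.

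In each group, independently, one uniformly random block is \emph{special}. The oracle answers $+1$ exactly on a random set $A$. Given the special blocks, $A$ meets the blocks in independent uniformly random subsets. These have size $v^2$ in a special block and $v^2-v$ in every other block. The best hypothesis selects the special blocks, and counting gives
\begin{equation}\label{eq:counts}
\begin{aligned}
U(X_0)&=3\epsilon Ku,&\qquad \err(h^*)&=3\epsilon\big[(u-v)+(K-1)(v-1)\big],\\
|A|&=mv\big[K(v-1)+1\big],& U(A)&=3\epsilon\big[K(v-1)+1\big].
\end{aligned}
\end{equation}
Each wrongly selected block adds $2v\cdot3\epsilon/(mv)=6\epsilon/m$ to the error. So a hypothesis of excess error at most $\epsilon$ is correct in at least $5m/6$ groups.

\begin{lemma}\label{lem:urn}
Let $q=\lfloor L/1200\rfloor$. Let $Q_0$ and $Q_1$ be the laws of the first $q$ symbols of a uniformly random binary string of length $L$ with $v^2-v$ ones and with $v^2$ ones, respectively. Their total variation distance is at most $1/10$.
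\end{lemma}

\begin{proof}
There is nothing to prove if $q=0$. Otherwise $u\ge2v$, so $v^2\le L/2$. Suppose the first $t<q$ symbols contain $J$ ones. Under $Q_0$ we have $J\le v^2-v$. The next symbol is a one with probability $p_0=(v^2-v-J)/(L-t)$ under $Q_0$, and $p_1=(v^2-J)/(L-t)$ under $Q_1$. Bounding relative entropy by the $\chi^2$ divergence, and using $t\le L/4$,
\[
\mathrm{kl}(p_0\|p_1)\le\frac{(p_0-p_1)^2}{p_1(1-p_1)}=\frac{v^2}{(v^2-J)(L-t-v^2+J)}\le\frac4L\cdot\frac{v^2}{v^2-J}.
\]
Under $Q_0$, the variable $J$ is hypergeometric. Its mean is at most $v^2/4$ and its variance is at most its mean. Chebyshev's inequality gives $Q_0(J>v^2/2)\le4/v^2$. Since $v^2-J\ge1$, we get $\E_{Q_0}[v^2/(v^2-J)]\le2+4=6$. By the chain rule, $\mathrm{KL}(Q_0\|Q_1)\le24q/L\le1/50$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:hard}
Suppose that for every oracle in this family, with probability at least $7/8$, a learner makes at most $B$ queries to $O$ and returns a hypothesis of excess error at most $\epsilon$. Then $B>mKuv/480000$.
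\end{lemma}

\begin{proof}
Assume $B\le mKL/480000$. Stop the learner with an arbitrary output if it tries to exceed $B$ queries. Averaged over the random oracle, the expected fraction of groups in which it is correct is at least $\frac78\cdot\frac56>0.72$. We show that this fraction is at most $0.7$.

Since $U$ and $W$ are fixed, unlabeled samples and weak labels carry no information about $A$. We may assume that the learner queries only points of $X_0$, each at most once. By symmetry within blocks, the following gives the same joint law of the transcript and the special blocks. Each block has an independent \emph{tape}, a uniformly random string with the prescribed number of ones. The $t$-th query to the block is answered by the $t$-th symbol of its tape.

Put $b=20B/m$, and fix a group. Consider the run that is cut off just before it would exceed $b$ queries to this group. Let $H_j$ be the event that this run makes a $(q+1)$-st query to block $j$ of the group, or halts and selects block $j$. On every run,
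\[
\sum_{j=1}^K\one[H_j]\le1+\frac b{q+1}.
\]
Let $\P_j$ be the law given that block $j$ is special. Let $\P_0$ be the law in which this group has no special block and the other groups are unchanged. The two laws differ only in tape $j$, and $H_j$ depends on that tape only through its first $q$ symbols. Lemma~\ref{lem:urn} gives $\P_j(H_j)\le\P_0(H_j)+0.1$. Since $q+1>L/1200$,
\[
\frac1K\sum_j\P_j(H_j)\le\frac1K+\frac{24000B}{mKL}+0.1\le0.65 .
\]
So, with probability at most $0.65$, the learner is correct in this group while making at most $b$ queries to it. On every run, at most $m/20$ groups receive more than $b$ queries. The expected fraction of correct groups is therefore at most $0.65+0.05=0.7$, a contradiction.
\end{proof}

\subsection{Choosing the Parameters}\label{app:params}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\DIS(\calH)=X_0$, so~\eqref{eq:theta} holds whenever $U(X_0)\le\phi$. This condition also gives $3\epsilon Ku\le1$. Recall that $\phi\ge2\nu$. We use three difference classes, each of VC dimension at most $d'$. At every radius:
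\begin{itemize}
\item the class $\{X_0\}$ attains $(U(X_0),0)$;
\item the class $\{\emptyset\}$ attains $(0,U(A))$;
\item the class $\mathcal S$ of all sets of at most $d'$ points attains $(U(A),0)$, provided $|A|\le d'$.
\end{itemize}
In each choice below, \eqref{eq:counts} shows admissibility and Lemma~\ref{lem:hard} gives $\mathcal M\gtrsim mKuv$.

\emph{(i) The term $d(\alpha+\epsilon)/\epsilon$.} Take $m=d$, $u=v=1$, $K=\lfloor\alpha/(3\epsilon)\rfloor\ge2$, and the class $\{X_0\}$. Then $\err(h^*)=0$ and $U(X_0)\le\alpha\le\phi$. Thus $\mathcal M\gtrsim d(\alpha+\epsilon)/\epsilon$.

\emph{(ii) The terms $d\phi/\epsilon$ and $d'\phi/\epsilon$.} Take $u=v=1$ and $K=\lfloor\phi/(3\epsilon)\rfloor\ge2$. Then $\err(h^*)=0$, $U(X_0)\le\phi$, $|A|=m$ and $U(A)=3\epsilon\le\alpha$. With $m=\min(d,d')$ and the class $\mathcal S$, we get $\mathcal M\gtrsim\min(d,d')\phi/\epsilon$. If $\eta\ge3\epsilon$, we can also take $m=d$ and the class $\{\emptyset\}$, and get $\mathcal M\gtrsim d\phi/\epsilon$.

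\emph{(iii) The term $d\bar\alpha^2/\epsilon^2$.} If $\bar\alpha<12\epsilon$, this is covered by (i). Otherwise take $m=d$, $K=2$, $v=\lfloor\bar\alpha/(12\epsilon)\rfloor$, $u=2v$, and the class $\{X_0\}$. Then $\err(h^*)\le U(X_0)=12\epsilon v\le\bar\alpha$. Thus $\mathcal M\gtrsim dv^2\gtrsim d\bar\alpha^2/\epsilon^2$.

These three choices prove $\mathcal M\gtrsim\Lambda_2$ when $d'\le d$. Now assume $d'\ge d$ or $\eta\ge3\epsilon$, so that (ii) gives $\mathcal M\gtrsim d\phi/\epsilon$.

\emph{(iv) The term $d\nu\bar\eta/\epsilon^2$.} If $\bar\eta<12\epsilon$, this is covered by (ii). Otherwise take $m=d$, $K=2$, $v=\lfloor\bar\eta/(12\epsilon)\rfloor$, $u=\lfloor\nu/(6\epsilon)\rfloor\ge2v$, and the class $\{\emptyset\}$. Then $\err(h^*)\le U(X_0)\le\nu$ and $U(A)\le6\epsilon v\le\eta$. Thus $\mathcal M\gtrsim duv\gtrsim d\nu\bar\eta/\epsilon^2$.

\emph{(v) The last term of $\Lambda_1$.} It equals $x\,d\phi/\epsilon$, where
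\[
x=\min\left\{\sqrt{\frac{d'\nu}{d\phi}},\ \frac{\nu\bar\alpha}{\phi\epsilon}\right\}.
\]
If $x<6$, it is covered by (ii). Otherwise take the class $\mathcal S$ and
\[
m=d,\qquad K=\lfloor\phi/\nu\rfloor\ge2,\qquad u=\lfloor\nu/(6\epsilon)\rfloor,\qquad v=\lfloor x/6\rfloor .
\]
Then $2v\le Kv\le\bar\alpha/(6\epsilon)\le\nu/(6\epsilon)$, so $u\ge2v$. By~\eqref{eq:counts},
\begin{align*}
U(X_0)&\le\phi/2,& \err(h^*)&\le3\epsilon(u+Kv)\le\nu,\\
U(A)&\le3\epsilon Kv\le\alpha,& |A|&\le dKv^2\le d\phi x^2/\nu\le d'.
\end{align*}
Hence
\[
\mathcal M\gtrsim dKuv\gtrsim d\cdot\frac\phi\nu\cdot\frac\nu\epsilon\cdot x=\frac{x\,d\phi}{\epsilon}.
\]
Choices (ii)--(v) cover all four terms of $\Lambda_1$, so $\mathcal M\gtrsim\Lambda_1$.
\end{proof}

\end{document}
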